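# Replicon stability versus analyticity of two-replica functions in the random field Ising model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much regularity of the two-replica correlation function follows from a strictly positive replicon operator. Consider the nearest-neighbor Ising ferromagnet in dimension $d\ge2$, at positive temperature, with Gaussian random fields of any nonzero variance. We prove that the local two-replica function is analytic at coinciding sources if and only if the temperature exceeds the critical temperature of the *pure* model. The same holds at every momentum wherever the susceptibility is locally bounded. Yet the replicon is bounded away from zero at strong disorder, and at any disorder in $d=2$. At strong disorder and below the pure critical temperature, we also find the strength of the singularity. The function is infinitely differentiable, but its expansion in the difference of the two magnetizations has Gevrey order exactly 2 for almost every value of their sum.

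## I. Introduction

Anomalous behavior in a disordered system can be sought with replicas in two ways. One can give all replicas the same source and look for a zero mode of the replicon operator. One can also give them different sources and look for a singularity of the two-replica function as the sources merge. Mouhanna and Tarjus [1] showed that a single operator governs both tests. They argued that, when it is strictly positive, all odd derivatives in the difference $\phi_a-\phi_b$ of the magnetizations vanish. They took this to signal analytic dependence, and inferred that any nonanalyticity requires a zero mode. Similarly, in the functional renormalization of elastic manifolds, a positive temperature is expected to round the cusp into an analytic function [2].

For the random field Ising model (RFIM), the rigorous results point toward regularity. The spin-glass susceptibility is bounded by the ferromagnetic one [3], the overlap concentrates [4], and quenched correlations are infinitely differentiable in strong fields [5]. Smooth but nonanalytic behavior is known in diluted and related magnets, where rare regions all have their Lee–Yang zeros at one value of the field [6]. A Gaussian random field spreads these zeros continuously, and the averaged magnetization of any finite region becomes an entire function. Nonperturbative terms have been proposed on the basis of replica instantons [7]. We know of no proof of a singularity in the paramagnetic phase of the Gaussian RFIM.

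We show here that such a singularity exists in the two-replica function, at every point where the two sources coincide. It sets in exactly at the critical temperature of the pure model, whatever the disorder strength, and it needs no replicon zero mode. The conclusion of Ref. [1] on odd derivatives therefore cannot be improved to analyticity, nor to any Gevrey class of order below 2. At strong disorder the order 2 is sharp.

Section II defines the model, and section III bounds the replicon. Section IV proves the lower bound and determines the order of the singularity. Section V discusses the results. The appendices contain the upper bounds at strong disorder and at high temperature.

## II. Ising model with random fields and replicas

On the torus $(\mathbb Z/L\mathbb Z)^d$, with $d\ge2$ and volume $V$, the spins $\sigma_x=\pm1$ have the weight
$$
w(\sigma)=\exp\Big(\sum_{\langle xy\rangle}K_{xy}\sigma_x\sigma_y+\sum_x(h_x+J)\sigma_x\Big).
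$$
The $h_x$ are independent centered Gaussians of variance $\Delta>0$. The couplings are i.i.d. and independent of the fields, with $|K|\le\beta<\infty$ and $\mathbb P(K=\beta)>0$. The RFIM is the case $K\equiv\beta$. Diluted magnets and the $\pm\beta$ spin glass are also covered.

We write $\mathbb E$ for the disorder average, $|x|$ for the sup norm, and
$$
m_x(J)=\langle\sigma_x\rangle,\qquad C_{xy}=\langle\sigma_x\sigma_y\rangle-m_xm_y,\qquad \phi(J)=\lim_{L\to\infty}\mathbb E\,m_0(J).
$$
The function $\widetilde G^{[0]}$ of Ref. [1], expressed through the sources, and its local version are
$$
G_L(q;J_a,J_b)=\sum_xe^{iq\cdot x}\,\mathrm{Cov}\big(m_0(J_a),m_x(J_b)\big),\qquad
G_L^{\rm loc}=\mathrm{Cov}\big(m_0(J_a),m_0(J_b)\big).
$$
A *two-replica function* $G(J_a,J_b)$ is any finite pointwise limit of either quantity along a sequence $L\to\infty$, with allowed momenta $q_L\to q$. It is a real, symmetric, positive semidefinite kernel.

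The replicon combination of the covariances of the composite fields $\sigma_x^a\sigma_{x'}^b$, $a\ne b$, is $\mathbb E[C_{xy}C_{x'y'}]$. The replicon susceptibility $\chi_R$ is this matrix acting on translation-invariant functions of $(y,y')$. The replicon operator is $\Lambda_R=\chi_R^{-1}$ [1, Sec. V A].

For a cube $A$, let $\mathrm{osc}_A\,m_x$ be the largest change of $m_x$ between two ways of pinning the spins in $A$. To work at fixed momentum we use a mild finiteness condition at a source $J_0$:

**(F)** There is a constant $C$ such that $\sum_x\mathbb E\,\mathrm{osc}_A\,m_x(J)\le e^{C|A|}$ for all $J$ in a fixed neighborhood of $J_0$, all cubes $A$ and all large $L$.

Let $\beta_c$ be the critical coupling of the pure model. For the pure model in zero field on a cube $B$ of $S$ sites with free boundary, set $M=\sum_{x\in B}\sigma_x$ and $\chi_B=\langle M^2\rangle/S\ge1$. We use the following known facts.

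* The zeros of $z\mapsto\langle e^{zM}\rangle$ are purely imaginary [8].
* For $\beta\ge\beta_c$, $\chi_B\to\infty$ as $S\to\infty$, by Griffiths' inequalities and the divergence of the critical susceptibility [9].
* For $\beta>\beta_c$, $\chi_B\ge cS$ [10].
* For $\beta<\beta_c$, the magnetization at the center of a cube with plus boundary decays exponentially in its side [11].

Constants $c,C>0$ may depend on the model and on $J_0$. They never depend on $L$, $q$, $B$ or the order of a derivative.

## III. Stability of the replica symmetric description

**Lemma 1.** *If $K\ge0$ and $\chi_{FM}=\sum_y\mathbb E\,C_{0y}$ is bounded near $J_0$ uniformly in $L$, then (F) holds.*

*Proof.* By the FKG inequality, $\mathrm{osc}_Am_x=m_x^+-m_x^-$, where $A$ is pinned to all plus or all minus. Let $1_\pm$ be the indicators of these two configurations. The functions $\frac12\sum_{y\in A}\sigma_y\mp1_\pm$ are increasing, so FKG gives
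$$
\langle1_\pm\rangle\,|m_x^\pm-m_x|\le\tfrac12\sum_{y\in A}C_{xy}.
$$
The event that $|h_y|\le1$ on $A$ has probability at least $e^{-C|A|}$ and is independent of $m_x^\pm$. On it, $\langle1_\pm\rangle\ge e^{-C|A|}$. Average over this event and sum over $x$, using $C_{xy}\ge0$. ∎

The next statement is a direct consequence of known decay estimates.

**Theorem 1.** *In each of the following cases the infinite-volume limits exist, (F) holds at every $J_0$, and $\Lambda_R\ge c>0$ uniformly in $L$ and $J$:*

1. *strong disorder, meaning $\sqrt\Delta\ge6d(4d\beta+5)$;*
2. *$d=2$ and $K\equiv\beta$, with any $\Delta>0$;*
3. *$\mathbb P(K\ne0)$ below the bond percolation threshold, with any $\Delta>0$.*

*Proof.* Let $b_\ell(x)\le2$ be the largest change of $m_x$ between two boundary conditions on the ball of radius $\ell$ around $x$. We claim that $\mathbb E\,b_\ell\le Ce^{-c\ell}$ uniformly in $J$. In case 2 this is Theorem 1.1 of Aizenman, Harel and Peled [12]. In case 3 it follows from the exponential tail of the cluster size [13].

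For case 1 we prove a stronger form, needed in Appendix A. Absorb $J$ into the fields, write $\mathbb E_J$ for the average with $h_x\sim N(J,\Delta)$, and allow a further real source $|z|\le2$. Two conditional laws of $\sigma_x$ differ in total variation by at most
$$
p(h_x)=\min(1,e^{4d\beta+4-2|h_x|}),\qquad 2d\,\mathbb E_Jp\le\frac{2d(4d\beta+5)}{\sqrt{2\pi\Delta}}\le e^{-2}.
$$
Let $\rho_\ell(x)$ be the sum of $\prod_{i=1}^\ell p(h_{x_i})$ over self-avoiding paths $x,x_1,\dots,x_\ell$. Then
$$
\mathbb E_J\,\rho_\ell(x)\le e^{-2\ell}.\tag{1}
$$
By disagreement percolation [14], the influence of the boundary on the law of $\sigma_x$ is at most the probability of an open path from $x$ to the boundary, when sites are open independently with probabilities $p(h_y)$. This is at most $\rho_\ell(x)$, even if other sites are pinned or deleted. The claim follows.

The effective field exerted on $x$ by the other spins is bounded by $2d\beta$ and does not depend on $h_x$. Applying the last bound with $h_x+z=0$ shows that the boundary changes this field by at most $C\rho_\ell(x)$. Hence, for any two boundary conditions $\xi,\xi'$,
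$$
\big|\ln P(\sigma_x=s\mid\xi)-\ln P(\sigma_x=s\mid\xi')\big|\le C\rho_\ell(x).\tag{2}
$$

In all three cases, $|C_{xy}|\le b_\ell(x)$ if $y$ lies outside the ball, and $\mathrm{osc}_Am_x\le b_\ell(x)$ if $A$ does. The second bound gives (F). The first gives $\mathbb E(\sum_y|C_{0y}|)^2\le C$, by Minkowski's inequality. By Cauchy–Schwarz, the absolute row sums of the positive definite matrix $\mathbb E[C\otimes C]$ are then bounded, so $\Lambda_R\ge c$.

Finally, $m_x$ is within $b_\ell(x)$ of a function of the disorder in its ball. Thus $\mathrm{Cov}(m_0(J_a),m_x(J_b))$ converges as $L\to\infty$ and decays exponentially, uniformly in $L$. In case 1 it is at most $Ce^{-|x|}$. ∎

## IV. Breakdown of analyticity

We now state the main result. We write $\partial_a,\partial_b$ for the derivatives in $J_a,J_b$.

**Theorem 2.** *Let $\Delta>0$ and $J_0\in\mathbb R$. Let $G$ be a local two-replica function, or one at any momentum if (F) holds at $J_0$.*

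*(a) If $\beta\ge\beta_c$, then $G$ is not real analytic at $(J_0,J_0)$.*

*(b) If $\beta>\beta_c$ and $G$ is smooth near $(J_0,J_0)$, then for every large $n$ there is a source $J_n$ with $|J_n-J_0|\le C(\ln n)^2/n$ and*
$$
\partial_a^n\partial_b^nG(J_n,J_n)\ge\Big(\frac{cn}{\ln n}\Big)^{4n}.\tag{3}
$$

*(c) If $K\ge0$ and $\beta<\beta_c$, every two-replica function is real analytic on $\mathbb R^2$.*

Part (c) is proved in Appendix B. For (a) and (b) we use, as Griffiths did [6], a rare region that behaves like the pure model. The difficulty is that only infinite fields isolate such a region exactly. We reach them by analytic continuation in the variables $\tanh h_x$.

This requires a bounded quantity, so we work with finite differences. Fix a cube $B$ of $S\ge2$ sites and an integer $n\ge2$, and set
$$
Df(J)=\tfrac12\big[f(J+\delta)-f(J-\delta)\big],\qquad\delta=\frac1{n\chi_B}.
$$
The absolute values of the coefficients of $D^n$ sum to 1. For smooth $f$, $D^nf(J)$ is $\delta^n$ times an average of $f^{(n)}$ over $[J-n\delta,J+n\delta]$.

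### A. An isolated pure region

Let $Z_B(g)$ and $m_x^B(g)$ refer to the pure model on $B$, with free boundary and fields $g\in\mathbb R^B$. Let $D$ act on a uniform shift of $g$.

**Lemma 2.** *For every $q$ there is a $g\in\mathbb R^B$ such that*
$$
\Big|\sum_{x\in B}e^{iq\cdot x}D^nm_x^B(g)\Big|\ge cS^{-3}e^{-10n}.
$$

*Proof.* The Lee–Yang theorem and Hadamard factorization give $\langle e^{zM}\rangle=\prod_j(1+z^2/\theta_j^2)$ with $0<\theta_1\le\theta_2\le\cdots$. The magnetization in the uniform field $\theta_1$ is at most $S$, so
$$
S\ge\sum_j\frac{2\theta_1}{\theta_1^2+\theta_j^2}\ge\theta_1\sum_j\theta_j^{-2}=\tfrac12\theta_1S\chi_B .
$$
Hence $\theta_1\le2n\delta$. Moreover,
$$
\ln\langle e^{zM}\rangle=2\sum_j\int_0^\infty(1-\cos pz)\,e^{-\theta_jp}\,\frac{dp}p .
$$
Let $k$ be the even member of $\{n,n+1\}$. Then
$$
|D^k\ln Z_B(0)|=2\sum_j\int_0^\infty\sin^k(p\delta)\,e^{-\theta_jp}\,\frac{dp}p\ge(\sin1)^{n+1}e^{-4n}\ge e^{-5n},
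$$
where we kept only $j=1$ and $1\le p\delta\le2$. Therefore $|D^n\ln Z_B(g_0)|\ge e^{-5n}$ for a uniform field $g_0\in\{0,\pm\delta\}$.

The $S$ numbers $q\cdot x$ leave a gap of at least $\pi/S$ modulo $\pi$. We can thus choose $\alpha$ so that $v_x=\cos(q\cdot x+\alpha)$ satisfies $|v_x|\ge1/S$ on $B$. Put $u(s)=D^n\ln Z_B(g_0+sv)$, so that
$$
u'(s)=\mathrm{Re}\Big[e^{i\alpha}\sum_xe^{iq\cdot x}D^nm_x^B(g_0+sv)\Big].
$$
For $s\ge0$, each magnetization entering this expression is within $Ce^{-2s/S}$ of $\mathrm{sign}\,v_x$. Hence $|u'(s)|\le CSe^{-2s/S}$.

As $s\to\infty$, $\ln Z_B-s\sum_x|v_x|$ tends to an affine function of the uniform shift, so $u(s)\to0$. Consequently
$$
e^{-5n}\le\int_0^\infty|u'|\,ds\le\sup|u'|^{1/2}\int_0^\infty|u'|^{1/2}ds\le CS^{3/2}\sup|u'|^{1/2},
$$
which proves the lemma. ∎

### B. From one field configuration to the Gaussian average

For a function $F$ on $[-1,1]^N$, write $\|F\|_2^2=\mathbb E|F(\tanh h_1,\dots,\tanh h_N)|^2$.

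**Lemma 3.** *There is an absolute constant $\omega\in(0,1)$ with the following property. Let $0<r\le1/2$. Let $F$ be holomorphic and bounded by $Q$ on the set of points of $\mathbb C^N$ at sup distance less than $r$ from $[-1,1]^N$. Then for every $\tau\in[-1,1]^N$,*
$$
|F(\tau)|\le Q^{1-\omega}\big(e^{CN\ln^2r}\,\|F\|_2\big)^\omega .
$$

*Proof.* Let $s_i=-1$ if $\tau_i\ge0$, and $s_i=1$ otherwise. Let $\xi$ be uniform on $[1/2,1]^N$. The map
$$
\Phi(t)=F\big((\tau_i+trs_i\xi_i)_i\big)
$$
is holomorphic from the unit disk into $L^2(\xi)$. Its norm is at most $Q$, and equals $|F(\tau)|$ at $t=0$.

Apply the two-constants theorem [15] to the subharmonic function $\ln\|\Phi\|$ on the disk slit along $[1/4,1/2]$. It gives a $t\in[1/4,1/2]$ with $|F(\tau)|\le Q^{1-\omega}\|\Phi(t)\|^\omega$, where $\omega$ is the harmonic measure of the slit seen from 0.

For this $t$, the arguments of $F$ are independent and uniform on intervals of length at least $r/8$, lying at distance at least $r/8$ from $\pm1$. There the density of $\tanh h$ is at least $e^{-C\ln^2r}$. Hence $\|\Phi(t)\|\le e^{CN\ln^2r}\|F\|_2$. ∎

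### C. Proof of the lower bound

We prove that, for all large $B$ and all $n\ge2$,
$$
D_a^nD_b^nG(J_0,J_0)\ge\exp\big[-C(n+S\ln^2S)\big].\tag{4}
$$

Let $A$ be $B$ enlarged by one layer. Let $\mathcal E$ be the event that all bonds touching $A$ equal $\beta$, so that $\mathbb P(\mathcal E)\ge e^{-CS}$. Set $\tau_y=\tanh h_y$ for $y\in A$. Decomposing over the spin configuration $\eta$ in $A$ gives
$$
m_x=\frac{\sum_\eta W_\tau(\eta)\,m_x^\eta}{\sum_\eta W_\tau(\eta)},\qquad W_\tau(\eta)=W(\eta)\prod_{y\in A}(1+\tau_y\eta_y).\tag{5}
$$
Here the weight $W(\eta)>0$ and the pinned magnetization $m_x^\eta$ do not depend on $\tau$.

For $|J-J_0|\le1$, one spin flip changes $W$ by a factor at most $\kappa=e^{4d\beta+2|J_0|+2}$. For $\tau\in[-1,1]^A$, deleting $j$ of the factors $1+\tau_y\eta_y$ therefore multiplies $\sum_\eta W_\tau$ by at most $\kappa^j$. If $\zeta\in\mathbb C^A$ and $|\zeta_y|\le r=1/(3\kappa|A|)$, expanding the product yields
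$$
\sum_\eta|W_{\tau+\zeta}-W_\tau|\le\big[(1+\kappa r)^{|A|}-1\big]\sum_\eta W_\tau\le\tfrac12\sum_\eta W_\tau .
$$
On this complex neighborhood, the normalized weights in Eq. (5) are thus holomorphic, sum to 1, and have total variation at most 3. It follows that $m_x$ differs from its value at $\tau\equiv1$ by at most $3\,\mathrm{osc}_Am_x$.

Now set
$$
X=\sum_xe^{iq\cdot x}D^nm_x(J_0),\qquad F(\tau)=\mathbb E[X\mid\tau,\mathcal E].
$$
The sources involved lie within $1/\chi_B$ of $J_0$, so (F) applies for large $B$. It shows that $F-F(1)$, and hence $F-\mathbb EF$, is holomorphic and bounded by $e^{CS}$ on the neighborhood.

Take $g$ from Lemma 2, and let $k_x$ be the number of neighbors of $x\in B$ in $A\setminus B$. Define
$$
\tau_x^0=\tanh(g_x-J_0-\beta k_x)\ \text{ on }B,\qquad\tau_x^0=1\ \text{ on }A\setminus B .
$$
Both $\tau^0$ and $\tau\equiv1$ freeze the layer $A\setminus B$ to plus. They therefore give the same magnetizations outside $B$, and
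$$
F(\tau^0)-F(1)=\sum_{x\in B}e^{iq\cdot x}D^nm_x^B(g).
$$
By Lemma 2, $|F-\mathbb EF|\ge cS^{-3}e^{-10n}$ at one of these two points. Lemma 3 then gives
$$
\mathrm{Var}\,F\ge\exp[-C(n+S\ln^2S)].
$$

We pass to the whole torus as in Ref. [16]. It contains at least $V/(CS)$ translates of $A$ such that no bond touches two of them. Condition $X$ on the fields and bonds attached to each translate. After centering, these conditional expectations are orthogonal, so Bessel's inequality gives
$$
D_a^nD_b^nG_L(q;J_0,J_0)=\frac{\mathrm{Var}\,X}V\ge\frac{\mathbb P(\mathcal E)\,\mathrm{Var}\,F}{CS}.
$$
Letting $L\to\infty$ proves Eq. (4) at momentum $q$.

For the local function, take $X=\sum_{x\in B}D^nm_x(J_0)$ instead. Then $|F|\le3S$ without any hypothesis, and $\mathbb P(\mathcal E)\mathrm{Var}\,F\le\mathrm{Var}\,X\le S^2\,\mathrm{Var}(D^nm_0)$. This proves Eq. (4) in that case too.

Suppose now that $G$ is smooth near $(J_0,J_0)$. The kernel $\partial_a^n\partial_b^nG$ is positive semidefinite, so its maximum on a square centered at $(J_0,J_0)$ is attained on the diagonal. By Eq. (4), there is a $J$ with $|J-J_0|\le1/\chi_B$ and
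$$
\partial_a^n\partial_b^nG(J,J)\ge(n\chi_B)^{2n}\,e^{-C(n+S\ln^2S)}.\tag{6}
$$

Analyticity would bound the left side by $(C_1n)^{2n}$ on a fixed neighborhood. For $\beta\ge\beta_c$, fix a large $B$ with $\chi_B>C_1e^C$ and let $n\to\infty$. The contradiction proves (a).

For $\beta>\beta_c$, take $S$ of order $n/\ln^2n$ in Eq. (6) and use $\chi_B\ge cS$. This proves (b). ∎

### D. Strength and direction of the singularity

Theorem 2 does not say whether the singularity comes from the difference of the sources or from their common value. At strong disorder we can separate the two.

**Theorem 3.** *Assume $\sqrt\Delta\ge6d(4d\beta+5)$. Let $G$ be the local function or the function at any momentum.*

*(a) For all real $J$ and $|\epsilon|\le1$, with $n=k+m+3$,*
$$
|\partial_J^k\partial_\epsilon^m\,G(J+\epsilon,J-\epsilon)|\le k!\,(m!)^2(\ln n)^{Cn}.\tag{7}
$$
*The function $\phi(J)$ obeys the same bound with $m=0$, and $\phi'>0$.*

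*(b) Let $\beta>\beta_c$, and let $\psi(J)$ be either $J$ or $\phi(J)$. Write $G=H(u,y)$, where $\psi(J_a)=u+y$ and $\psi(J_b)=u-y$. All odd derivatives in $y$ vanish at $y=0$. Yet for almost every $u$ in the range of $\psi$,*
$$
\limsup_{m\to\infty}\frac{\ln|\partial_y^mH(u,0)|}{m\ln m}=2.\tag{8}
$$

The left side of Eq. (8) is the Gevrey order of the expansion in $y$. A convergent expansion has order at most 1.

*Proof.* Part (a) is proved in Appendix A. The odd derivatives vanish because $H$ is smooth and even in $y$.

Write $\lesssim$ for an inequality up to a factor $n^{o(n)}$, locally uniformly in $u$. By (a), the Taylor coefficients of $\psi$ of degree $1\le j\le n$ are at most $(n^{o(1)})^j$. By the method of majorants, the same holds for $\psi^{-1}$. Changing variables in Taylor coefficients of degree at most $n$ therefore costs only a factor $n^{o(n)}$.

Let $H_{km}(u)=\partial_u^k\partial_y^mH(u,0)/(k!\,m!)$. Since $\epsilon$ vanishes at $y=0$, only powers of $\epsilon$ up to $m$ contribute to $H_{km}$. Equation (7) thus gives
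$$
|H_{km}(u)|\lesssim m!\qquad(k+m\le2n+1).\tag{9}
$$
In particular the limit superior in Eq. (8) is at most 2.

Suppose it is less than 2 on a set of positive measure. Then there are $\gamma\in(0,1/2]$ and a set $E$ of positive measure on which $|H_{0m}|\le Cm^{(1-\gamma)m}$ for all $m$. Let $u_0=\psi(J_0)$ be a density point of $E$, and put $I=[u_0-n^{-1/2},u_0+n^{-1/2}]$. For large $n$, the set $E$ fills at least half of $I$.

Fix $u\in I$ and $m\le n$. Let $P$ be the Taylor polynomial of $H_{0m}$ of degree $n$ at $u$. By Eq. (9), $|P-H_{0m}|\lesssim n^{m-n/2}$ on $I$. The Remez and Bernstein inequalities [17] state that
$$
\sup_I|P|\le8^n\sup_{E\cap I}|P|,\qquad \frac{|P^{(k)}(u)|}{k!}\le C^n|I|^{-k}\sup_I|P|.
$$
For $k+m\le n$ they give
$$
|H_{km}(u)|\lesssim n^{k/2}\big(n^{(1-\gamma)m}+n^{m-n/2}\big)\lesssim n^{(1-\gamma)n}.
$$

Return to the variables $(J_a,J_b)$. Every Taylor coefficient of $G$ of degree $n$ at a point $(J,J)$ with $\psi(J)\in I$ is $\lesssim n^{(1-\gamma)n}$. For large even $n$, the source $J_{n/2}$ of Theorem 2 gives such a point. By Eq. (3), one of the coefficients there is at least $n^{n-o(n)}$. This is a contradiction. ∎

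## V. Discussion

### A. An example with analytic equal-source functions

In case 3 of Theorem 1, the separation between equal and unequal sources is complete. Consider a product of thermal averages of finitely many fixed spins, all at source $J$. Given the bonds, it is a bounded function of the fields on a finite union $\mathcal C$ of clusters.

Move $J$ into the Gaussian density, as is done for the density of states in Ref. [18]. The average over the fields is then entire in $J$ and bounded by $\exp[|\mathcal C|(\mathrm{Im}\,J)^2/2\Delta]$. Since $|\mathcal C|$ has an exponential tail [13], the full average is analytic in a strip.

In particular $\phi(J)$ is analytic, and so is its inverse, because the proof that $\phi'>0$ in Appendix A applies here too. For $\beta\ge\beta_c$, all these equal-source correlation functions are analytic and the replicon is strictly positive. Nevertheless, by Theorem 2, $G$ is nonanalytic in $(\phi_a,\phi_b)$ at every point of the diagonal and at every momentum.

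### B. Scope of the results

The singularity found here is not a cusp. It contradicts neither the operator identity of Ref. [1] nor the vanishing of odd derivatives deduced there. It shows that these facts do not imply analyticity. In particular, nonanalyticity alone cannot locate an Almeida–Thouless line. For $\beta\ge\beta_c$ it occurs in the $\pm\beta$ spin glass in arbitrarily strong Gaussian fields, where the replicon is positive.

Several questions remain open. The logarithmic factors in Eqs. (3) and (7) do not match. We have not excluded a null set of exceptions to Eq. (8). For the undiluted RFIM below the pure critical temperature, we have not decided whether $G$ is analytic off the diagonal, or whether its restriction to the diagonal is analytic. At strong disorder, Eq. (7) places that restriction in every Gevrey class of order above 1.

## Appendix A: Upper bounds at strong disorder

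We work on $\mathbb Z^d$ with the notation $\mathbb E_J$ and $z$ of section III. The symbol $\lambda$ denotes a power $(\ln N)^C$ whose exponent may change from line to line.

Call a function of the disorder and of $z$ *$N$-simple* if it is a sum of at most $e^{N\lambda}$ terms with two properties:

* each term depends on at most $N\lambda$ of the fields;
* for every disorder, each term is holomorphic and bounded by $e^{N\lambda}$ on $|\mathrm{Re}\,z|<2$, $|\mathrm{Im}\,z|<1/(N\lambda)$.

### 1. Approximation of the magnetization

**Lemma 4.** *For large $N$ there is an $N$-simple $f$ such that $\mathbb E_J|m_0(z)-f(z)|^2\le Ce^{-2N}$ for all real $J$ and all real $|z|<2$.*

The proof separates the bad regions, as in Ref. [5], and factorizes the rest locally, in the spirit of Ref. [19].

*Proof. Step 1: bad regions.* By Eq. (1), we may replace the system by the box $\Omega=[-N,N]^d$ with free boundary. Call its Gibbs measure $\mu$. Let $\ell=\lceil(d+2)\ln N\rceil$, and tile $\mathbb Z^d$ by cubes of side $\ell$. Let $\mathcal I$ be the family of cubes that contain a site $x\in\Omega$ with $\rho_\ell(x)>e^{-\ell}$.

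A cube belongs to $\mathcal I$ with probability at most $\ell^de^{-\ell}$. This event depends only on the fields in that cube and the adjacent ones. Split the cubes into $3^d$ classes, within each of which these events are independent. For large $N$, Hölder's inequality gives
$$
\mathbb E_J(9e)^{|\mathcal I|}\le\exp\big(C|\Omega|\ell^de^{-\ell}\big)\le2.\tag{A1}
$$

*Step 2: local factorization.* Let $\mathcal R$ be any family of cubes, and let $R$ be the set of their sites in $\Omega$. Order $\Omega\setminus R$ by residue classes modulo $\ell+2$, and arbitrarily within a class.

For $x\notin R$, restrict the model to the sites within distance $\ell+1$ of $x$. Let $\nu_x(\sigma)$ be the probability of the value $\sigma_x$ in this model, given those of its spins that lie in $R$ or precede $x$. Then $\nu=\prod_{x\notin R}\nu_x$ is a probability law for the spins outside $R$, given $\sigma_R$.

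Put $\Gamma=\ln w-\sum_x\ln\nu_x$. Setting the spins outside $R$ to plus one at a time gives
$$
\Gamma(\sigma)=\Gamma(\sigma_R,+)+U(\sigma),\qquad U=\sum_{x\notin R}u_x,
$$
where $u_x$ depends only on the spins and disorder within distance $2\ell+2$ of $x$. We always have $|u_x|\le C\ell^d$, because the field at $x$ cancels between $w$ and $\nu_x$, and effective fields are bounded.

If $\mathcal R=\mathcal I$, Eq. (2) and the chain rule show that $\ln\nu$ is within $C|\Omega|e^{-\ell}$ of $\ln\mu(\,\cdot\mid\sigma_R)$. In that case $|U|\le1/10$ for large $N$.

*Step 3: expansion.* Define the probability measure $\pi\propto e^{\Gamma(\sigma_R,+)}\nu$, so that $\mu\propto\pi e^U$. With $\kappa_\pi$ the joint cumulant under $\pi$, set
$$
f_{\mathcal R}=\sum_{k=0}^N\frac1{k!}\sum_{x_1,\dots,x_k\notin R}\kappa_\pi(\sigma_0,u_{x_1},\dots,u_{x_k}).
$$
For real $z$ we always have $|f_{\mathcal R}|\le e^{CN\ln N}$.

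This sum is the Taylor polynomial of $t\mapsto\pi(\sigma_0e^{tU})/\pi(e^{tU})$, evaluated at $t=1$. If $|U|\le1/10$, that function is holomorphic and bounded by 3 on $|t|\le3$. Hence $|f_{\mathcal I}-\mu(\sigma_0)|\le C3^{-N}$.

We claim that $f_{\mathcal R}$ is $N$-simple whenever $|\mathcal R|\le N_1=N\ln^2N$. Each cumulant involves at most $N\lambda$ spins. Apart from $\sigma_x$, the factor $\nu_x$ involves only nearby spins that lie in $R$ or in earlier classes. Chains of such dependencies therefore extend at most a distance $(\ell+2)^{d+1}$. Also, the terms of $\Gamma(\sigma_R,+)$ that do not involve $\sigma_R$ cancel on normalization.

The required marginal of $\pi$ is thus obtained from a normalized product of at most $N\lambda$ local factors, each depending on at most $\lambda$ fields. An imaginary part of $z$ multiplies each factor by $1+O(\ell^d|\mathrm{Im}\,z|)$. For $|\mathrm{Im}\,z|<1/(N\lambda)$ with a large enough $\lambda$, the marginal is holomorphic with total variation at most 2, and still $u_x=O(\ell^d)$. This proves the claim.

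*Step 4: inclusion–exclusion.* Set
$$
f=\sum_{|\mathcal A|\le N_1}1[\mathcal A\subset\mathcal I]\sum_{\mathcal R\subset\mathcal A}(-1)^{|\mathcal A\setminus\mathcal R|}f_{\mathcal R},
$$
where $\mathcal A$ runs over families of cubes meeting $\Omega$. This function is $N$-simple, and it equals $f_{\mathcal I}$ when $|\mathcal I|\le N_1$.

Otherwise $|f|\le3^{|\mathcal I|}e^{CN\ln N}$ for real $z$. By Eq. (A1), this case contributes at most $e^{CN\ln N-N_1}$ to the mean square error. ∎

### 2. Proof of Theorem 3(a)

Let $f_x$ be the translate of $f$ to $x$, and define
$$
G^{(N)}(J,\epsilon)=\sum_{|x|\le N}e^{iq\cdot x}\,\mathrm{Cov}_J\big(f_0(\epsilon),f_x(-\epsilon)\big).
$$
For the local function, keep only $x=0$. By Lemma 4 and the decay of covariances, $G^{(N)}$ is within $e^{-N/2}$ of $G(J+\epsilon,J-\epsilon)$ for real $J$, real $|\epsilon|<2$ and large $N$.

In each term, $J$ enters only through at most $N\lambda$ Gaussian densities. A complex $J$ multiplies the modulus of each by $e^{(\mathrm{Im}J)^2/2\Delta}$. So $G^{(N)}$ is holomorphic and bounded by $e^{N\lambda}$ on
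$$
|\mathrm{Im}\,J|\le1,\qquad|\mathrm{Re}\,\epsilon|<2,\qquad|\mathrm{Im}\,\epsilon|<1/(N\lambda).
$$

Apply the two-constants theorem to $G^{(N+1)}-G^{(N)}$, first in $J$ and then in $\epsilon$. After enlarging $\lambda$, this difference is at most $e^{-N/4}$ on
$$
|\mathrm{Im}\,J|\le1/\lambda,\qquad|\mathrm{Re}\,\epsilon|\le3/2,\qquad|\mathrm{Im}\,\epsilon|\le1/(N\lambda).
$$
Cauchy's estimates, summed over $N$, bound the left side of Eq. (7) by
$$
C^nk!\,m!\sum_{N\ge3}(\ln N)^{Cn}N^me^{-N/4}.
$$
We have $\sup_N(\ln N)^{Cn}e^{-N/8}\le(\ln n)^{C'n}$ and $\sum_NN^me^{-N/8}\le C^{m+1}m!$, which proves Eq. (7). The same argument applied to $\mathbb E_Jf(0)$ gives the bound for $\phi$.

Finally, in finite volume $\partial_J\mathbb E\,m_0$ is the mean thermal variance of $\sum_x\sigma_x$ divided by $V$. Condition on all spins outside a set of pairwise nonadjacent sites of density at least $3^{-d}$. This gives, also in the limit,
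$$
\phi'(J)\ge3^{-d}\,\mathbb E\cosh^{-2}(|h_0+J|+2d\beta)>0 .\qquad∎
$$

## Appendix B: Analyticity above the pure critical temperature

Let $K\ge0$ and $\beta<\beta_c$. Ding, Song and Sun [20] proved that, in a finite ferromagnet with arbitrary fields in $[-\infty,\infty]$, the difference between the magnetizations under plus and minus boundary conditions is largest in zero field. With Griffiths' inequalities and Ref. [11], Eq. (2) therefore holds with right side $Ce^{-c\ell}$, for all fields and pinnings.

Passing from such mixing to analyticity is the idea of Dobrushin and Shlosman, applied to the pure model in this regime by Shlosman [21]. We give a short argument that is uniform in the fields.

Add a uniform field $it$ with $|t|\le r$, and let $n_\ell$ be the number of sites at distance $\ell+1$ from a point. We claim that for every pinning $\eta$ the partition function $Z_t^\eta$ is nonzero, and that every free spin satisfies
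$$
\big|P_t^\eta(\sigma_x=s)/P_0^\eta(\sigma_x=s)-1\big|\le1/n_\ell .
$$
We argue by induction on the number of free spins. The case with none is trivial.

Pin $x$ to plus or minus, and sum over the values $\xi$ of the free spins at distance $\ell+1$ from $x$:
$$
\frac{Z_t^{\eta,+}}{Z_t^{\eta,-}}=\sum_\xi P_t^{\eta,-}(\xi)\,\frac{Z_t^{\eta,\xi,+}}{Z_t^{\eta,\xi,-}}.
$$
The weights sum to 1. By the induction hypothesis and the chain rule, their total variation is at most $e$. Each ratio on the right involves only the ball around $x$, and equals $Z_0^{\eta,+}/Z_0^{\eta,-}$ times $1+O(e^{-c\ell}+r\ell^d)$. The left side therefore has the same form. Choosing $\ell$ large and then $r$ small closes the induction.

Thus $m_x(J)$ is holomorphic and bounded by 2 on $|\mathrm{Im}\,J|\le r$. Each $\mathrm{Cov}(m_0(J_a),m_x(J_b))$ is bounded on the product of two such strips. For real sources it decays exponentially in $|x|$ and converges as $L\to\infty$, as in section III. The three-lines theorem extends the decay to narrower strips. The functions $G_L$ and $G_L^{\rm loc}$ are uniformly bounded there, and Vitali's theorem proves Theorem 2(c). ∎

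## References

[1] D. Mouhanna and G. Tarjus, arXiv:0912.3625.

[2] L. Balents and P. Le Doussal, arXiv:cond-mat/0408048; K. J. Wiese, arXiv:2102.01215, Sec. 2.15.

[3] F. Krzakala, F. Ricci-Tersenghi and L. Zdeborová, arXiv:0911.1551.

[4] S. Chatterjee, arXiv:1404.7178.

[5] H. von Dreifus, A. Klein and J. F. Perez, Commun. Math. Phys. **170**, 21 (1995); see also J. Fröhlich and J. Z. Imbrie, ibid. **96**, 145 (1984).

[6] R. B. Griffiths, Phys. Rev. Lett. **23**, 17 (1969); A. Sütő, J. Phys. A **15**, L749 (1982); M. Cassandro, E. Olivieri and B. Tirozzi, Commun. Math. Phys. **87**, 229 (1982).

[7] G. Parisi and V. Dotsenko, J. Phys. A **25**, 3143 (1992).

[8] T. D. Lee and C. N. Yang, Phys. Rev. **87**, 410 (1952).

[9] B. Simon, Commun. Math. Phys. **77**, 111 (1980).

[10] For $d\ge3$: A. Pisztora, Probab. Theory Relat. Fields **104**, 427 (1996), with T. Bodineau, ibid. **132**, 83 (2005). For $d=2$: O. Couronné and R. J. Messikh, Stochastic Process. Appl. **113**, 81 (2004).

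[11] M. Aizenman, D. J. Barsky and R. Fernández, J. Stat. Phys. **47**, 343 (1987).

[12] M. Aizenman, M. Harel and R. Peled, arXiv:1907.06459; see also J. Ding and J. Xia, Invent. Math. **224**, 999 (2021).

[13] G. Grimmett, *Percolation*, 2nd ed. (Springer, 1999), Theorem 6.75.

[14] J. van den Berg and C. Maes, Ann. Probab. **22**, 749 (1994).

[15] T. Ransford, *Potential Theory in the Complex Plane* (Cambridge, 1995), Sec. 4.3.

[16] J. Wehr and M. Aizenman, J. Stat. Phys. **60**, 287 (1990).

[17] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities* (Springer, 1995), Ch. 5.

[18] F. Constantinescu, J. Fröhlich and T. Spencer, J. Stat. Phys. **34**, 571 (1984).

[19] E. Olivieri and P. Picco, J. Stat. Phys. **59**, 221 (1990).

[20] J. Ding, J. Song and R. Sun, Probab. Theory Relat. Fields **186**, 477 (2023), Theorem 1.1.

[21] R. L. Dobrushin and S. B. Shlosman, J. Stat. Phys. **46**, 983 (1987); S. Shlosman, arXiv:2505.24750.
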